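# OPTIMAL RATES FOR VERTICAL FEDERATED ADVERSARIAL LEARNING WITH LAZY BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial training of a vertically partitioned model is expensive because every attack step crosses all participants. DecVFAL saves full propagations by reusing frozen and delayed costates, and its convergence theorem pays for this with an error term that does not vanish. We remove that term and determine how much such reuse can save. Suppose the loss is $L$-smooth and $z$-strongly concave in the perturbation, the initial gap is $\Delta$, and a frozen costate causes a gradient error of at most $\delta$ per unit of movement plus a channel error $\nu$. We prove that, after a burn-in independent of the target accuracy, the optimal expected squared gradient norm of the robust loss after $P$ rounds of propagation is

$$\Theta\left(\min\left\{\frac{\delta}{z},\sqrt{\frac{\delta}{z}}\right\}\frac{L\Delta}{P}+\frac{L^2}{z^2}\nu^2\right).$$

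The two sides match up to absolute constants. The lower bound holds for randomized algorithms that know the bottom module completely. The first term is never worse than the optimal black-box rate $\sqrt{L/z}\,L\Delta/P$, and it is better by an unbounded factor when $\delta\ll L$. A minibatch variant attains the same round complexity up to a logarithm.

## 1 INTRODUCTION

In Vertical Federated Learning (VFL), clients hold different features of the same samples and send embeddings to a server. Vertical Federated Adversarial Learning (VFAL) trains such a model against worst-case input perturbations. Each gradient requires a forward and a backward pass across the participants, so sequential propagations are its main cost.

DecVFAL (Anonymous) reduces this cost in two ways. It makes $N$ lazy updates in the bottom module after each of $M$ full propagations, and it lets $\mathcal M_K$ modules work with delayed gradients. Its main theorem bounds the average squared gradient of the robust loss over $\mathcal K$ iterations by

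$$O(1/\sqrt{\mathcal K})+E_p+E_c+E_z .$$

The terms $E_c$ and $E_z$ come from compression and zeroth-order estimation. The term $E_p$ contains a multiple of $(\mathcal M_KN-1)^2$ that decreases with neither $M$ nor $\mathcal K$. The bound therefore stays away from zero whenever either mechanism is used.

General minimax methods do converge. With $\kappa=L/z$, they reach error $\widetilde O(\sqrt\kappa L\Delta/P)$ in $P$ rounds, which is optimal when the network is a black box. They make no use of the cheap bottom module. This leaves a question:

*How many full propagations does VFAL need when lazy updates are available?*

The answer depends on $\chi=\delta/z$, where $\delta\le L$ measures how quickly a frozen costate loses accuracy. Write

$$\phi(\chi)=\min\{\chi,\sqrt\chi\}.$$

| Analysis (exact channel) | Squared gradient norm |
|---|---|
| Seidman et al. (2020); DecVFAL | $O(\mathcal K^{-1/2})$ plus a non-vanishing term |
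| Black-box minimax methods | $\widetilde\Theta(\sqrt\kappa\,L\Delta/P)$ |
| This paper, $\delta\ge z$ | $\Theta(\sqrt{\delta/z}\;L\Delta/P)$ |
| This paper, $\delta\le z$ | $\Theta((\delta/z)\,L\Delta/P)$ |

**Contributions.** **(i)** We give a lazy method with error $O(\phi(\chi)L\Delta/P+\kappa^2\nu^2)$ and no counterpart of $E_p$ (Theorem 1). For small $\chi$ it tolerates costates that are $\Theta(1/\chi)$ parameter updates old. **(ii)** A minibatch variant has the same round complexity up to a logarithm and keeps the inverse-square-root rate in the number of samples (Theorem 2). **(iii)** Both branches of $\phi$, and the channel term, are optimal (Theorem 3).

## 2 RELATED WORKS

**Lazy and Decoupled Adversarial Training.** Freezing the costate is due to YOPO (Zhang et al., 2019), and module-wise delays are due to Huo et al. (2018). Sinha et al. (2018) analyze adversarial training with a strongly concave inner problem. Seidman et al. (2020) extend that analysis to YOPO and obtain an additive term proportional to $(N-1)^2$. DecVFAL adds delays, compression (Castiglia et al., 2022) and zeroth-order feedback. We keep its problem and change the algorithm.

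**Nonconvex Minimax Optimization.** The rate $\widetilde O(\sqrt\kappa L\Delta/P)$ is due to Lin et al. (2020) and Zhang et al. (2021). Matching lower bounds appear in Zhang et al. (2021) and Li et al. (2021). Wu et al. (2026) treat arbitrary randomized algorithms and stochastic gradients, and Zhou (2026) treats finite sums. These results charge for every gradient evaluation. Our rate improves on the black-box rate by a factor $\sqrt{L/\delta}$ when $\delta\ge z$, and by $\sqrt{Lz}/\delta$ when $\delta\le z$.

**Gradient Sliding.** Sliding skips evaluations of an expensive summand in a convex problem (Lan, 2016; Kovalev et al., 2022). The closest result we know is that of Borodich et al. (2023), for saddle functions $p(x)+R(x,y)-q(y)$. Inside a proximal-point loop it gives the $\sqrt\chi$ upper bound, up to logarithms, when the expensive part has this additive and separable form. Here the expensive part is composed with a nonlinear bottom module, and the frozen model need not be convex-concave. To our knowledge the general logarithm-free bound, the linear branch and the matching lower bounds are new.

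**Borrowed Techniques.** Our inner solver combines the relative-error acceleration of Monteiro & Svaiter (2013) with the partial conjugation of Kovalev & Gasnikov (2022). Its errors are summed as in Schmidt et al. (2011). The outer loop uses the Moreau envelope (Davis & Drusvyatskiy, 2019) and minibatch proximal steps (Wang et al., 2017). The output stage is recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The lower bound uses gated chains (Carmon et al., 2020), dual paths (Li et al., 2021) and flattened quadratics (Woodworth & Srebro, 2016).

## 3 PROBLEM DEFINITION

**Notations.** The vector $w\in\mathbb R^d$ collects all client and server parameters. A perturbation $\eta$ lies in a compact convex set $\mathcal X$ of diameter at most $D$. We write $u=(w,\eta)$, and $y_w,y_\eta$ for the two parts of any such vector $y$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

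**Vertical Federated Adversarial Learning.** For $S$ samples with losses $\mathcal A_i$, the problem is

$$\min_w\ \mathcal R(w)=\frac1S\sum_{i=1}^S\Phi_i(w),\qquad \Phi_i(w)=\max_{\eta\in\mathcal X}\mathcal A_i(w,\eta).\tag{3.1}$$

Cutting the network above the bottom module gives

$$\mathcal A_i(u)=F_i(h_i(u))+r_i(u).\tag{3.2}$$

Here $h_i(u)$ lists the bottom outputs and the parameters above the cut. The function $F_i$ is the remaining network with its loss, and $r_i$ collects client-side regularizers.

A *propagation* of sample $i$ at $y$ returns an approximation $p$ of the costate $\nabla F_i(h_i(y))$. A *round* is a set of propagations launched before any of them is answered. We count rounds. Work that involves only $h_i$ and $r_i$ is called *lazy* and is reported separately.

## 4 METHODOLOGY

### 4.1 FROZEN COSTATES AS A GRADIENT ORACLE

After a propagation at $y$, the lazy gradient at any point $u$ is

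$$\widetilde\nabla\mathcal A_i(u;y)=Dh_i(u)^\top p+\nabla r_i(u).$$

We use only the following property:

$$\|\widetilde\nabla\mathcal A_i(u;y)-\nabla\mathcal A_i(u)\|\le\delta\|u-y\|+\nu .\tag{4.1}$$

The difference on the left equals $Dh_i(u)^\top(p-\nabla F_i(h_i(u)))$. So if $h_i$ is $K_h$-Lipschitz and $F_i$ is $L_F$-smooth, then (4.1) holds with $\delta=K_h^2L_F$, and $\nu$ is $K_h$ times the error of $p$. *The curvature of $h_i$ and $r_i$ does not enter $\delta$.* Freezing the whole gradient satisfies (4.1) with $\delta=L$, so we may always assume $\delta\le L$.

For example, place the cut at the embedding, of dimension $d_0$. Suppose quantization moves the embedding by at most $e_0$, and the server returns finite differences of step $\mu_0$ along an orthonormal basis. Then one can take $\nu=K_hL_F(e_0+\mu_0\sqrt{d_0}/2)$.

### 4.2 LAZY AND STALE PROXIMAL UPDATES

For a batch $B$ of $b$ samples, let $\eta=(\eta_i)_{i\in B}$ and $\mathcal U=\mathbb R^d\times\mathcal X^b$. Gradients and the projection $\Pi$ onto $\mathcal U$ refer to the norm

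$$\|u\|^2=\|w\|^2+\frac1b\sum_{i\in B}\|\eta_i\|^2 .$$

Given a center $a$ and a weight $\rho\ge1000L$, define

$$\Psi(u)=\frac1b\sum_{i\in B}\mathcal A_i(w,\eta_i)+\frac\rho2\|w-a\|^2,\qquad H=(\nabla_w\Psi,-\nabla_\eta\Psi).$$

Let $\hat u(a)$ be the saddle point of $\Psi$. Let $\widetilde H(u;y)$ be $H(u)$ computed with lazy gradients from $y$. Put

$$\mu=\rho/10,\qquad\lambda=100\max\{\delta,z\},\qquad\omega=\nu/\sqrt z,$$

$$W=\operatorname{diag}(\mu,z),\qquad\|u\|_W^2=\mu\|w\|^2+z\|\eta\|^2 .$$

Note that $z\le\lambda\le\mu$. The lemmas below hold under Assumptions 1–3 of Section 5. We have not optimized constants.

**Lazy Sequential Updates.** The routine $\mathrm{Lazy}(y)$ uses the costate from $y$. Let $\beta=9\mu$ and

$$\widetilde H'(u)=\widetilde H(u;y)+\big(-\mu(w-y_w),\ \lambda(\eta-y_\eta)\big).$$

Define $H'$ in the same way from $H$. Starting at $u_0=y$, iterate $u_{n+1}=\Pi(u_n-\widetilde H'(u_n)/\beta)$ until

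$$\beta\|u_{n+1}-u_n\|\le10(\delta\|u_n-y\|+\nu).\tag{4.2}$$

Return $u=u_{n+1}$ and $\zeta=\beta(u_n-u_{n+1})-\widetilde H'(u_n)$.

**Lemma 1. *Residual of the lazy loop.*** *The loop stops within $O((\rho/\lambda)\log(\rho/\delta))$ steps. The vector $\zeta$ lies in the normal cone of $\mathcal U$ at $u$, and*

$$\|H'(u)+\zeta\|\le13(\delta\|u-y\|+\nu).$$

**Accelerated Propagation.** The routine $\mathrm{Solve}(x_0)$ sets

$$v_0=x_0,\qquad M=\lceil400\sqrt{\lambda/z}\rceil,\qquad\alpha_l=\frac{zl}{8\lambda},\qquad\Lambda_l=\sum_{j=1}^l\alpha_j .$$

For $l=1,\dots,M$ it performs the following steps, and then it returns $x_M$.

1. Propagate at $y=(\Lambda_{l-1}x_{l-1}+\alpha_lv_{l-1})/\Lambda_l$, and compute $(u,\zeta)=\mathrm{Lazy}(y)$.
2. Propagate at $u=(w,\eta)$, and set $g=\widetilde H(u;u)+\zeta$.
3. Set $x_l=(w-g_w/(2\mu),\ \eta)$ and $v_l=\Pi\big(v_{l-1}-\alpha_lW^{-1}(-g_w,g_\eta)\big)$.

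**Lemma 2. *Contraction of the solver.*** *Solve uses $2M=O(1+\sqrt\chi)$ rounds, and*

$$\|x_M-\hat u(a)\|_W\le\tfrac1{100}\|x_0-\hat u(a)\|_W+C\omega .$$

**Updates with Stale Costates.** For $\chi\le1/100$, let $\gamma=(11\kappa)^{-2}$. The routine $\mathrm{Stale}(y)$ starts at $u_0=y$ and iterates

$$u_{n+1}=\Pi\big(u_n-\gamma W^{-1}\widetilde H(u_n;y)\big).$$

It returns $u_N$, for any $N\ge4\gamma^{-1}\ln(1/\chi)$, and needs no new propagation.

**Lemma 3. *Accuracy from one costate.*** *For every such $N$,*

$$\|u_N-\hat u(a)\|_W\le5\chi\|y-\hat u(a)\|_W+4\omega .$$

**Algorithm 1.** The batch is the training set. Put $\rho=1000L$, $\tau=\max\{1,\lfloor1/(100\chi)\rfloor\}$ and $J=\lceil\log_2\kappa\rceil$.

1. *Warm-up.* Start from $(w_0,\eta)$ with any feasible $\eta$. Apply Solve with center $w_0$ a total of $\lceil\ln(2+zD^2/\Delta)\rceil$ times. Let $u_0$ consist of $w_0$ and the resulting perturbations.
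2. *Training.* For $k=0,\dots,\mathcal K-1$, take as center the parameter part $w_k$ of $u_k$.
   - If $\chi>1/100$, set $u_{k+1}=\mathrm{Solve}(u_k)$.
   - Otherwise set $u_{k+1}=\mathrm{Stale}(u_{k'})$, where $u_{k'}$ is any propagated iterate with $k-\tau<k'\le k$. By default, every $\tau$-th iterate is propagated.
3. *Output.* Draw $k$ uniformly from $\{0,\dots,\mathcal K-1\}$, and set $a_0=w_k$, $u^{-1}=u_k$. For $j=0,\dots,J$, compute $u^j=\mathrm{Solve}(u^{j-1})$ with weight $\rho_j=2^j\rho$ and center $a_j$, and set $a_{j+1}=(a_j+w^j)/2$. Return $w_{\rm out}=w^J$.

**Minibatch Variant.** Let $Q$ bound $\|\nabla_w\mathcal A_i\|$. A *cold solve* starts from $(a,\eta)$, with any feasible $\eta$, and applies Solve

$$I=\big\lceil\ln\big(2+\kappa\mathcal K(Q^2/L+zD^2)/\Delta\big)\big\rceil$$

times. Omit the warm-up and split training into epochs of length $\tau$.

At the first index $k'$ of an epoch, draw a batch $B_k$ of $b$ independent uniform samples for each $k$ in the epoch. In shared rounds, cold solve all these batches with center $w_{k'}$, and propagate at the results $y_k$. Let $w_{k'+1}$ be the parameter part of $y_{k'}$. For later $k$ in the epoch, let $w_{k+1}$ be the parameter part of $\mathrm{Stale}(y_k)$, with batch $B_k$ and center $w_k$. In the output stage, use cold solves on fresh batches of size $(J+1)^2b$.

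### 4.3 COST OF THE METHOD

Training in Algorithm 1 takes $2M\mathcal K$ rounds if $\chi>1/100$, and $\lceil\mathcal K/\tau\rceil$ rounds otherwise. The total is therefore

$$O\big(\phi(\chi)\mathcal K+P_0\big),\qquad P_0=(1+\sqrt\chi)\ln(2\kappa+zD^2/\Delta).\tag{4.3}$$

During training, a call of Lazy takes $O(\frac L{\delta+z}\log\frac{2L}\delta)$ steps, and $O(\kappa^2\log(1/\chi))$ steps suffice for Stale.

When $\mathcal X$ is a product over clients, as an $\ell_\infty$ ball is, each participant performs these steps on its own block. The test (4.2) needs one exchange of scalars per call. The participants run the maximal number of steps, report their norms, and return to the first index that passes.

## 5 CONVERGENCE ANALYSIS

**Assumptions.**

1. Each $\nabla\mathcal A_i$ is $L$-Lipschitz on $\mathbb R^d\times\mathcal X$, and $\mathcal R(w_0)-\inf\mathcal R\le\Delta$.
2. Each $\mathcal A_i(w,\cdot)$ is $z$-strongly concave, with $0<z\le L$.
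3. Every propagation satisfies (4.1), with $0<\delta\le L$.
4. (For minibatches only.) For all $w$ and $\eta$, we have $\|\nabla_w\mathcal A_i\|\le Q$ and $\frac1S\sum_i\|\nabla\Phi_i(w)-\nabla\mathcal R(w)\|^2\le\sigma^2$. The channel errors on $B_k$ do not depend on batches with larger index.

These correspond to the smoothness, concavity, variance and boundedness conditions used for DecVFAL. One difference is that our channel error is bounded surely, whereas that paper bounds the compression error in mean square.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses $O(\phi(\chi)\mathcal K+P_0)$ rounds and satisfies*

$$\mathbb E\|\nabla\mathcal R(w_{\rm out})\|^2\le C\left(\frac{L\Delta}{\mathcal K}+\kappa^2\nu^2\right).\tag{5.1}$$

The DecVFAL bound concerns a uniformly random iterate, and (5.1) concerns such an iterate after the output stage. The term $\kappa^2\nu^2$ takes the place of $E_c+E_z$. Nothing corresponds to $E_p$.

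**Corollary 1.** *For every budget of $P\ge CP_0$ rounds, a choice $\mathcal K=\Theta(P/\phi(\chi))$ gives*

$$\mathbb E\|\nabla\mathcal R(w_{\rm out})\|^2\le C\left(\phi(\chi)\frac{L\Delta}P+\kappa^2\nu^2\right).\tag{5.2}$$

**Theorem 2.** *Under Assumptions 1–4, the minibatch variant draws $b(\mathcal K+(J+1)^3)$ samples, uses $O\big(I\,[\phi(\chi)\mathcal K+(1+\sqrt\chi)\log2\kappa]\big)$ rounds, and satisfies*

$$\mathbb E\|\nabla\mathcal R(w_{\rm out})\|^2\le C\left(\frac{L\Delta}{\mathcal K}+\frac{\sigma^2}b+\kappa^2\nu^2\right).\tag{5.3}$$

Take $\mathcal K\ge(J+1)^3$ and $b=\max\{1,\lceil\sigma^2\mathcal K/(L\Delta)\rceil\}$. In terms of the number $n$ of samples drawn, (5.3) becomes

$$O\big(\sigma\sqrt{L\Delta/n}+L\Delta/n+\kappa^2\nu^2\big).$$

The corresponding stochastic term for DecVFAL contains the smoothness of $\mathcal R$, which can be of order $\kappa L$, in place of $L$. We do not claim that this sample count is optimal.

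**Proof Sketch.** In the norm $\|\cdot\|_W$, the saddle point is Lipschitz in its center, and the squared steps of the proximal method sum to $O(\Delta)$. A constant contraction per step is therefore enough. In the same norm, a frozen costate causes relative error $\chi$. For large $\chi$, acceleration gives the contraction in $O(\sqrt\chi)$ rounds. For small $\chi$, one costate serves $\Theta(1/\chi)$ steps. Appendix B contains the proofs.

## 6 LOWER BOUNDS

We allow any randomized algorithm that knows $h_i$, $r_i$ and $\mathcal X$ and has unlimited local computation. It learns about $F_i$ only through propagations. The number of propagations per round may be any finite number that does not depend on the dimension.

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\delta\le L$, $\Delta>0$, $\nu^2\le2z\Delta$ and $P\ge\max\{1,\sqrt\chi\}$. For every $P$-round algorithm there are an instance and a channel satisfying Assumptions 1–4 on which*

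$$\mathbb E\|\nabla\mathcal R(w_{\rm out})\|^2\ge c\left(\phi(\chi)\frac{L\Delta}P+\kappa^2\nu^2\right).$$

*In this instance $\sigma=0$, the set $\mathcal X$ is an $\ell_\infty$ ball, and $zD^2\le C\Delta(1+1/\chi)$.*

On these instances $P_0$ is bounded independently of $P$, so (5.2) is optimal up to an absolute constant. Appendix C contains the proof.

The factor $\kappa^2$ is thus unavoidable for a general channel of accuracy $\nu$. In the DecVFAL bound it is multiplied by the error of the inner loop. That proof, in its display (B.45), applies a bound on the estimated inner gradient to the true one.

**Corollary 2.** *Suppose a costate becomes available $t_0$ time slots after its embedding is sent, and many propagations may be in flight. Under the conditions of Theorem 3, its lower bound holds after $Pt_0$ slots.*

Indeed, propagations launched within $t_0$ consecutive slots cannot depend on each other's answers, so they form one round. Pipelining can overlap propagation with lazy work, but in the worst case it does not reduce the number of round trips.

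## 7 CONCLUSIONS

Frozen and delayed costates need not create an error floor in VFAL. They replace the black-box factor $\sqrt{L/z}$ by $\min\{\delta/z,\sqrt{\delta/z}\}$, and no method can do better in high dimension. The guarantees concern Algorithm 1 and its minibatch variant, whose lazy steps also move the parameters. They do not cover the original DecVFAL iteration. We have not optimized the number of lazy steps, and we report no experiments.

## REFERENCES

Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

Anonymous. Accelerate vertical federated adversarial learning with dual-level decoupled backpropagation. Manuscript under double-blind review.

E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. Preprint, 2023.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

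T. Castiglia, A. Das, S. Wang, S. Patterson. Compressed-VFL: Communication-efficient learning with vertically partitioned data. ICML, 2022.

D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optimization, 2019.

D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

Z. Huo, B. Gu, Q. Yang, H. Huang. Decoupled parallel backpropagation with convergence guarantee. ICML, 2018.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.

G. Lan. Gradient sliding for composite optimization. Mathematical Programming, 2016.

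H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.

R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optimization, 2013.

M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

J. Seidman, M. Fazlyab, V. Preciado, G. Pappas. Robust deep learning as optimal control: Insights and convergence guarantees. arXiv:2005.00616, 2020.

A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.

J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT, 2017.

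B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.

D. Zhang, T. Zhang, Y. Lu, Z. Zhu, B. Dong. You only propagate once: Accelerating adversarial training via maximal principle. NeurIPS, 2019.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.

## A BACKGROUND

Under Assumptions 1 and 2, the maximizer $\eta_i^*(w)$ is unique, $\nabla\Phi_i(w)=\nabla_w\mathcal A_i(w,\eta_i^*(w))$, and $\nabla\Phi_i$ is Lipschitz with constant $L+L^2/z\le2\kappa L$ (Danskin's theorem; Sinha et al., 2018, Lemma 1). Also $\Phi_i+\frac L2\|\cdot\|^2$ is convex, since it is a maximum of convex functions.

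In the batch norm, the averaged loss has gradient

$$\Big(\frac1b\sum_i\nabla_w\mathcal A_i,\ (\nabla_\eta\mathcal A_i)_i\Big).$$

By the Jensen and Minkowski inequalities, this gradient is $L$-Lipschitz and

$$\|\widetilde H(u;y)-H(u)\|\le\delta\|u-y\|+\nu .\tag{A.1}$$

The function $\Psi$ is $(\rho-L)$-strongly convex in $w$ and $z$-strongly concave in $\eta$. Hence it has a unique saddle point, and

$$\langle H(u)-H(u'),u-u'\rangle\ge(\rho-L)\|w-w'\|^2+z\|\eta-\eta'\|^2 .\tag{A.2}$$

## B CONVERGENCE ANALYSIS

### B.1 NOTATIONS

The norm dual to $\|\cdot\|_W$ is given by $\|g\|_*^2=\|g_w\|^2/\mu+\|g_\eta\|^2/z$. We have $\|g\|_*\le\|g\|/\sqrt z$ and $\|u\|\le\|u\|_W/\sqrt z$.

Let $o(a)$ minimize $\mathcal R(w)+\frac\rho2\|w-a\|^2$, and let $\mathcal R_\rho(a)$ be the minimum value. Then

$$\nabla\mathcal R(o(a))=\rho(a-o(a)).$$

For the full batch, $o(a)$ is the parameter part of $\hat u(a)$. For a scalar sequence indexed by $0\le k<\mathcal K$, we write $|\cdot|$ for its $\ell_2$ norm.

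### B.2 PROPOSITIONS

**Proposition 1.** *For every batch and all centers $a,a'$,*

$$\|\hat u(a)-\hat u(a')\|_W\le2\sqrt\mu\,\|a-a'\|.$$

*Moreover, the map $a\mapsto\nabla\mathcal R(o(a))$ is $\rho$-Lipschitz.*

*Proof.* Let $\dot a,\dot w,\dot\eta$ be the differences of the centers and of the saddle points. The two optimality conditions and (A.2) give

$$(\rho-L)\|\dot w\|^2+z\|\dot\eta\|^2\le\rho\langle\dot a,\dot w\rangle .$$

Therefore

$$\mu\|\dot w\|^2+z\|\dot\eta\|^2\le\frac{\rho^2}{4(\rho-L-\mu)}\|\dot a\|^2\le4\mu\|\dot a\|^2.$$

Also $2\langle\dot a,\dot w\rangle\ge\|\dot w\|^2$, so $\|\dot a-\dot w\|\le\|\dot a\|$. For the full batch this is the second claim. ∎

**Proposition 2.** *For any sequence starting at $w_0$, put*

$$c_k=\sqrt\mu\|w_k-o(w_k)\|,\quad f_k=\sqrt\mu\|w_{k+1}-o(w_k)\|,\quad s_k=\sqrt\mu\|w_{k+1}-w_k\|.$$

*Then $c_0\le\sqrt\Delta$, $|c|\le\sqrt\Delta+|f|$ and $|s|\le\sqrt\Delta+2|f|$.*

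*Proof.* We have $\mathcal R_\rho(w_k)=\mathcal R(o(w_k))+5c_k^2\le\mathcal R(w_k)$, which bounds $c_0$. Using $o(w_k)$ as a trial point for the next center gives

$$\mathcal R_\rho(w_{k+1})\le\mathcal R_\rho(w_k)-5c_k^2+5f_k^2 .$$

Sum over $k$ and use $\mathcal R_\rho\ge\inf\mathcal R$. Finally, $s_k\le c_k+f_k$. ∎

### B.3 LEMMAS

**Proof of Lemma 1.** The map $H'$ is the saddle operator of

$$\Psi'(u)=\Psi(u)-\frac\mu2\|w-y_w\|^2-\frac\lambda2\|\eta-y_\eta\|^2 .$$

This function is $(\beta-L)$-strongly convex in $w$ and $\lambda$-strongly concave in $\eta$. We have $\delta\le L\le\beta/900$ and $\lambda\le\beta/9$, and $\beta\,\mathrm{Id}-H'$ is $1.1\beta$-Lipschitz.

In this proof let $s_n=\|u_{n+1}-u_n\|$ and $\epsilon_n=\delta\|u_n-y\|+\nu$. By the projection step, $\zeta_n=\beta(u_n-u_{n+1})-\widetilde H'(u_n)$ is normal to $\mathcal U$ at $u_{n+1}$. By (A.1),

$$\|H'(u_{n+1})+\zeta_n\|\le1.1\beta s_n+\epsilon_n .\tag{B.1}$$

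If (4.2) holds, the right side is at most $12\epsilon_n$. In that case $\delta s_n\le\epsilon_n/90$, so $\epsilon_n\le\frac{90}{89}(\delta\|u_{n+1}-y\|+\nu)$. This proves the residual bound.

To bound the number of steps, consider a step at which the test fails, so that $\epsilon_n<0.1\beta s_n$. Write $(\dot w,\dot\eta)=u_{n+1}-u_n$ and $g_n=\nabla_w\Psi'(u_n)$. The explicit quadratic terms of $\Psi'$ have curvature exactly $\beta$ in $w$. Hence

$$\beta\|\dot w\|\le\|g_n\|+0.1\beta s_n,\qquad\|g_{n+1}\|\le\epsilon_n+Ls_n\le0.11\beta s_n .$$

Smoothness and the projection inequality give

$$\begin{aligned}\Psi'(u_{n+1})-\Psi'(u_n)&\ge\beta\|\dot\eta\|^2-\beta\|\dot w\|^2-\epsilon_ns_n-\tfrac{L+\lambda}2s_n^2\\&\ge0.84\beta s_n^2-2\beta\|\dot w\|^2\\&\ge0.8\beta s_n^2-4\|g_n\|^2/\beta .\end{aligned}$$

Let $\Psi'_*$ be the saddle value of $\Psi'$, and define

$$V_n=\Psi'_*-\Psi'(u_n)+4\|g_n\|^2/\beta .$$

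The preceding bounds give $V_{n+1}\le V_n-\beta s_n^2/2$. Also $V_n\ge0$, because

$$\Psi'_*\ge\min_w\Psi'(w,\eta_n)\ge\Psi'(u_n)-\frac{\|g_n\|^2}{2(\beta-L)} .$$

Put $\Gamma=\beta/\lambda$. Since $\Psi'_*\le\max_\eta\Psi'(w_{n+1},\eta)$, strong concavity and (B.1) yield

$$V_{n+1}\le\frac{(1.2\beta s_n)^2}{2\lambda}+0.05\beta s_n^2\le\Gamma\beta s_n^2 .$$

Thus $(1+\frac1{2\Gamma})V_{n+1}\le V_n$. If the test fails at steps $0,\dots,n$ with $n\ge1$, it follows that

$$s_n^2\le2V_n/\beta\le2\Gamma s_0^2\big(1+\tfrac1{2\Gamma}\big)^{1-n}.$$

The exact step $\Pi(\mathrm{Id}-H'/\beta)$ is $1.1$-Lipschitz, and at $u_j$ it differs from the computed step by at most $0.1s_j$. Therefore

$$0.9s_0\le1.1s_n+2.1\|u_n-y\|\le(1.1+0.21\beta/\delta)s_n .$$

So $0<s_0\le(\beta/\delta)s_n$. As $\Gamma\le\beta/\delta$, we obtain $(1+\frac1{2\Gamma})^{n-1}\le2(\beta/\delta)^3$, which is the claimed bound on $n$. ∎

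**Proof of Lemma 2.** Write $\hat u=(\hat w,\hat\eta)=\hat u(a)$. For $x\in\mathcal U$ define

$$\ell_w(x)=\mu\|w-x_w\|^2-\Psi(w,x_\eta)+\Psi(\hat u),\qquad G(x)=\max_w\ell_w(x).$$

The function $\ell_w(x)$ is convex in $x$ and $\mu$-strongly concave in $w$. The saddle property gives

$$\ell_w(\hat u)\le0\ \text{ for all }w,\qquad G(x)\ge\ell_{\hat w}(x)\ge\tfrac12\|x-\hat u\|_W^2 .\tag{B.2}$$

Fix step $l$, with its vectors $y$, $u=(w,\eta)$, $\zeta$ and $g$. Note that $\zeta_w=0$. Put

$$d=(-g_w,g_\eta),\qquad d^\circ=(-g_w,\ -\nabla_\eta\Psi(u)+\zeta_\eta).$$

Then $\|d-d^\circ\|_*\le\omega$. The vector $d^\circ$ is the gradient of $\ell_w$ at $x_l$ plus a normal vector. Hence

$$\ell_w(x)\ge\ell_w(x_l)+\langle d^\circ,x-x_l\rangle\qquad(x\in\mathcal U).\tag{B.3}$$

The derivative of $\ell_w(x_l)$ with respect to the subscript $w$ is $g_w-\nabla_w\Psi(u)$, of norm at most $\nu$. So

$$G(x_l)\le\ell_w(x_l)+\nu^2/(2\mu).\tag{B.4}$$

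*Progress of the lazy loop.* Let $p=w-y_w$, $q=\eta-y_\eta$ and $E^2=\mu\|p\|^2+\lambda\|q\|^2$. By Lemma 1, each of $g$ and $(g_w,d^\circ_\eta)$ has the form $(\mu p,-\lambda q)+e$, where

$$\frac{\|e\|}{\sqrt\lambda}\le\bar e:=0.13E+\frac{14\nu}{\sqrt\lambda}.$$

For the second representation, $y-x_l=((e_w-\mu p)/(2\mu),-q)$. Thus

$$\langle d^\circ,y-x_l\rangle=\frac\mu2\|p\|^2-\frac{\|e_w\|^2}{2\mu}+\lambda\|q\|^2-\langle e_\eta,q\rangle\ge\frac{E^2-\bar e^2}2\ge0.48E^2-\frac{196\nu^2}\lambda .$$

The first representation gives

$$\frac z\lambda\|d\|_*^2\le(E+\bar e)^2\le3E^2+\frac{392\nu^2}\lambda .$$

Together these imply

$$\langle d^\circ,y-x_l\rangle\ge\frac z{8\lambda}\|d\|_*^2-\frac{C\nu^2}\lambda .\tag{B.5}$$

*Summation.* Apply (B.3) at $x_{l-1}$ with weight $\Lambda_{l-1}$, and at $\hat u$ with weight $\alpha_l$. By (B.2) and the definition of $y$,

$$\Lambda_{l-1}G(x_{l-1})\ge\Lambda_l\ell_w(x_l)+\Lambda_l\langle d^\circ,y-x_l\rangle-\alpha_l\langle d^\circ,v_{l-1}-\hat u\rangle .$$

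Let $r_l=\|v_l-\hat u\|_W$. Since $\Pi$ is also the projection in $\|\cdot\|_W$,

$$\alpha_l\langle d^\circ,v_{l-1}-\hat u\rangle\le\tfrac12r_{l-1}^2-\tfrac12r_l^2+\tfrac12\alpha_l^2\|d\|_*^2+\alpha_l\omega r_{l-1}.$$

We have $\alpha_l^2\le z\Lambda_l/(4\lambda)$. Combining the last two displays with (B.4) and (B.5) gives

$$\Lambda_lG(x_l)+\tfrac12r_l^2\le\Lambda_{l-1}G(x_{l-1})+\tfrac12r_{l-1}^2+\alpha_l\omega r_{l-1}+C\Lambda_l\nu^2/\lambda .$$

Now $10^4\le\Lambda_M\le2\cdot10^4$ and $M/\lambda\le C/z$. With $\bar r=\max_{0\le l\le M}r_l$, summation yields

$$2\Lambda_lG(x_l)+r_l^2\le r_0^2+C\omega\bar r+C\omega^2\qquad(l\le M).$$

Since $G\ge0$, this first gives $\bar r\le r_0+C\omega$. Then (B.2) gives $\Lambda_M\|x_M-\hat u\|_W^2\le(r_0+C\omega)^2$. ∎

**Proof of Lemma 3.** In $\|\cdot\|_W$, the map $W^{-1}H$ is $1$-strongly monotone by (A.2), and it is Lipschitz with constant $\kappa+10\le11\kappa$. The exact step therefore contracts by $\sqrt{1-\gamma}\le1-\gamma/2$, and it fixes $\hat u(a)$.

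Let $r_n=\|u_n-\hat u(a)\|_W$. By (A.1),

$$\|\widetilde H(u_n;y)-H(u_n)\|_*\le\chi(r_n+r_0)+\omega .$$

Hence $r_{n+1}\le(1-\gamma/4)r_n+\gamma(\chi r_0+\omega)$, and so

$$r_N\le e^{-\gamma N/4}r_0+4\chi r_0+4\omega\le5\chi r_0+4\omega .\qquad∎$$

**Lemma 4. *The output stage.*** *Let $w^0,\dots,w^J$ be arbitrary, and let $a_{j+1}=(a_j+w^j)/2$. Let $o_j$ minimize $\mathcal R+\frac{\rho_j}2\|\cdot-a_j\|^2$. Then*

$$\|\nabla\mathcal R(w^J)\|\le\rho\|a_0-o_0\|+\sum_{j=0}^J\rho_j\|w^j-o_j\| .$$

*Proof.* Put $a_j'=(a_j+o_j)/2$. Then $\rho_{j+1}(o_j-a_j')=\rho_j(o_j-a_j)$. So the full-batch problems with data $(\rho_j,a_j)$ and $(\rho_{j+1},a_j')$ have the same saddle point. Since $\|a_{j+1}-a_j'\|=\|w^j-o_j\|/2$, Proposition 1 gives

$$\|\nabla\mathcal R(o_{j+1})-\nabla\mathcal R(o_j)\|\le\rho_j\|w^j-o_j\| .$$

Also $\|\nabla\mathcal R(w^J)-\nabla\mathcal R(o_J)\|\le\rho_J\|w^J-o_J\|$, because $\rho_J\ge2\kappa L$. Add these bounds to $\|\nabla\mathcal R(o_0)\|=\rho\|a_0-o_0\|$. ∎

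### B.4 PROOF OF THEOREM 1

The round count is (4.3). Define

$$d_k=\|u_k-\hat u(w_k)\|_W,\qquad e_k=\|u_{k+1}-\hat u(w_k)\|_W .$$

*Warm-up.* By Proposition 2, the initial squared distance to $\hat u(w_0)$ is at most $\Delta+zD^2$. Lemma 2 reduces the distance to at most $\sqrt\Delta+C\omega$. Resetting the parameters to $w_0$ adds at most $c_0$. So $d_0\le2\sqrt\Delta+C\omega$.

*Training.* Proposition 1 gives $d_{k+1}\le e_k+2s_k$. Since $f_k\le e_k$, Proposition 2 then gives

$$|d|+2|s|\le d_0+|e|+4|s|\le d_0+4\sqrt\Delta+9|e| .\tag{B.6}$$

If $\chi>1/100$, Lemma 2 gives $e_k\le d_k/100+C\omega$. Otherwise Lemma 3 and Proposition 1 give

$$e_k\le5\chi\Big(d_{k'}+2\sum_{j=k'}^{k-1}s_j\Big)+4\omega\le5\chi\sum_{j=\max\{0,k-\tau+1\}}^k(d_j+2s_j)+4\omega .$$

Summation over a window of length $\tau$ has operator norm at most $\tau$ on $\ell_2$, and here $5\chi\tau\le1/20$. In both cases, therefore,

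$$|e|\le\tfrac1{20}(|d|+2|s|)+C\sqrt{\mathcal K}\,\omega .$$

Substituting this in (B.6) gives

$$|d|^2\le C(\Delta+\mathcal K\omega^2).\tag{B.7}$$

*Output.* Fix the selected index $k$. Let $r_j$ be the distance from $u^j$ to the saddle point of stage $j$, in the norm of that stage. By Lemma 2, $r_0\le d_k/100+C\omega$.

Passing to stage $j+1$ increases norms by a factor of at most $\sqrt2$. By Proposition 1 and the proof of Lemma 4, the saddle point moves by at most $\sqrt2\,r_j$. Thus $r_{j+1}\le0.03r_j+C\omega$, and $r_j\le4^{-j}d_k+C\omega$.

We have $\rho\|a_0-o_0\|\le100\sqrt L\,d_k$ and $\rho_j\|w^j-o_j\|\le100\sqrt L\,2^{j/2}r_j$. Lemma 4 and $2^J\le2\kappa$ give

$$\|\nabla\mathcal R(w_{\rm out})\|\le C\big(\sqrt L\,d_k+\sqrt{\kappa L}\,\omega\big)=C\big(\sqrt L\,d_k+\kappa\nu\big).$$

Square, average over $k$, and use (B.7). This proves (5.1). Corollary 1 follows from (4.3). ∎

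### B.5 PROOF OF THEOREM 2

Each epoch takes at most $2MI+1$ rounds, and each output stage takes $2MI$. This gives the stated counts.

Let $\hat u_B(a)=(\hat w_B(a),\hat\eta_B(a))$ be the saddle point for batch $B$. Since $\|a-\hat w_B(a)\|\le Q/\rho$, a cold solve starts at squared distance at most $Q^2/L+zD^2$. By Lemma 2, it ends within distance

$$\bar\omega=\sqrt{\Delta/(\kappa\mathcal K)}+C\omega .$$

The function $\frac1b\sum_{i\in B}\Phi_i+\frac\rho2\|\cdot-a\|^2$ is $(\rho-L)$-strongly convex. Its gradient at $o(a)$ is the sampling error of the batch gradient at that point. So, whenever $B$ is independent of $a$,

$$\mathbb E\|\hat w_B(a)-o(a)\|^2\le\frac{\sigma^2}{b(\rho-L)^2}.\tag{B.8}$$

*Training.* The iterate $w_k$ is independent of $B_k$. Hence $n_k=\sqrt\mu\|\hat w_{B_k}(w_k)-o(w_k)\|$ satisfies $\mathbb En_k^2\le\sigma^2/(bL)$.

Let $e_k$ be the $W$-distance from the point computed at step $k$ to $\hat u_{B_k}(w_k)$. At the start of an epoch, $e_k\le\bar\omega$. At later steps, Lemma 3 and Proposition 1 give

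$$e_k\le5\chi\Big(\bar\omega+2\sum_{j=k'}^{k-1}s_j\Big)+4\omega .$$

So $|e|\le|s|/10+C\sqrt{\mathcal K}\,\bar\omega$. Since $f_k\le e_k+n_k$, Proposition 2 gives

$$|f|\le\tfrac1{10}(\sqrt\Delta+2|f|)+|n|+C\sqrt{\mathcal K}\,\bar\omega .$$

It follows that $|c|\le C(\sqrt\Delta+|n|+\sqrt{\mathcal K}\,\bar\omega)$. For the uniformly selected index, this means

$$\mathbb E\,\rho^2\|a_0-o_0\|^2\le C\big(L\Delta/\mathcal K+\sigma^2/b+L\bar\omega^2\big).$$

*Output.* By (B.8), the root mean square of $\rho_j\|w^j-o_j\|$ is at most

$$\frac{2\sigma}{(J+1)\sqrt b}+100\sqrt L\,2^{j/2}\bar\omega .$$

Apply Lemma 4 and Minkowski's inequality, and use $\kappa L\bar\omega^2\le C(L\Delta/\mathcal K+\kappa^2\nu^2)$. This proves (5.3). ∎

## C PROOF OF THE LOWER BOUND

All samples are identical, $w_0=0$, and

$$\mathcal A(w,\eta)=F(\eta)+r(w,\eta),$$

where $r$ is known to the algorithm. This is (3.2) with $h(u)=\eta$. Assumption 3 holds as soon as $F$ is $\delta$-smooth and the costate error is at most $\nu$.

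We give one instance for each term of Theorem 3. The harder of the two proves the theorem. Sections C.1–C.4 use an exact channel, which may also return the value of $F$. Auxiliary notation is local to this appendix.

### C.1 CONSTRUCTION

Fix two smooth nondecreasing functions with bounded first and second derivatives:

- $g:\mathbb R\to[0,8]$, equal to $0$ on $(-\infty,\frac12]$ and to $8$ on $[1,\infty)$;
- $t:\mathbb R\to[-2,2]$, with $t(x)=x$ on $[-1,1]$ and $t'\le1$.

Let $b_0=4(10+32\|g'\|_\infty)$. For integers $T\ge1$ and $m\ge0$, put

$$\epsilon_0=\frac1{m+2},\qquad\vartheta(x)=\tfrac12(|x|-\epsilon_0)_+^2 .$$

**The top module.** We use coordinates $\xi_1,\dots,\xi_T$, and set $\xi_0=1$. If $m=0$, let $U_j=g(\xi_{j-1})t(\xi_j)$. If $m\ge1$, add coordinates $q_{j,0},\dots,q_{j,m}$ and let

$$U_j=\vartheta\big(g(\xi_{j-1})-q_{j,0}\big)+m\sum_{n=1}^m\vartheta(q_{j,n-1}-q_{j,n})+\vartheta\big(q_{j,m}+t(\xi_j)\big).$$

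In both cases define

$$F=-\sum_{j=1}^T\big(U_j+16g(\xi_j)\big).$$

Order the coordinates as $q_{1,0},\dots,q_{1,m},\xi_1,q_{2,0},\dots,\xi_T$, omitting the $q$'s when $m=0$. Each term involves at most two consecutive coordinates. A term not involving $\xi_0$ vanishes when its coordinates are smaller than $\epsilon_0/2$ in absolute value. This gives the *chain property*: on the open set where all coordinates from position $n$ on are that small, $F$ does not depend on the coordinates after position $n$.

**Hidden signs.** Give each $\xi_j$ its own block of $d$ entries of $\eta$, and each $q_{j,n}$ its own block of $md$ entries. Call the two groups of entries $\eta'$ and $\eta''$. Draw independent uniform signs $s_l$, and define each coordinate as the average of $s_l\eta_l$ over its block.

Let $\mathcal X$ be the box $|\eta_l|\le3b_0$. For both $\eta$ and $w$ use the norm $\|x\|^2=d^{-1}\sum_lx_l^2$, which is a rescaling of the Euclidean norm. The coordinates are then orthogonal linear functionals. Each $\xi_j$ has norm $1$, and each $q_{j,n}$ has norm $m^{-1/2}$.

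**The bottom module.** The vector $w$ has the shape of $\eta'$. Let $\pi(w)_l=b_0t(w_l/b_0)$. Let $\mathrm{Hub}$ satisfy $\mathrm{Hub}(0)=0$ and $\mathrm{Hub}'(x)=\max\{-b_0,\min\{x,b_0\}\}$. For a stiffness $k$, define

$$r(w,\eta)=-\frac k2\|\eta'-\pi(w)\|^2-\frac{\|\eta''\|^2}{32m^2}+\frac1{2d}\sum_l\mathrm{Hub}(w_l).$$

The middle term is absent when $m=0$. The function $r$ does not depend on the signs.

**Smoothness and concavity.** The middle sums in the $U_j$ are convex and jointly $4$-smooth in $\eta$, because the factor $m$ cancels the squared norm of the functionals. The other terms have first derivatives that are bounded and Lipschitz on $\mathcal X$, and each coordinate occurs in boundedly many of them. So $F$ is $C_0$-smooth for an absolute constant $C_0\ge1$.

The function $\vartheta$ is convex, and its arguments are nonlinear only through $g(\xi_{j-1})$ and $t(\xi_j)$. In those terms $|\vartheta'|\le8+3b_0$. After enlarging $C_0$, the function $F-\frac{C_0}2\|\eta'\|^2$ is therefore concave on $\mathcal X$.

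Take $k\ge k_0:=\max\{2C_0,b_0\}$. Then:

- $\mathcal A$ is $C_1k$-smooth for an absolute constant $C_1\ge1$, and its gradient is bounded;
- $\mathcal A$ is strongly concave in $\eta$, with modulus $k/2$ if $m=0$ and $1/(16m^2)$ if $m\ge1$.

**Initial gap.** We have $\mathcal R(0)\le16T$. The choice $\eta'=\pi(w)$, $\eta''=0$ shows that $\mathcal R(w)\ge-162T$. So the initial gap is at most $200T$.

### C.2 THE GRADIENT STAYS LARGE

**Lemma 5.** *If the average of $s_l\pi(w)_l$ over the block of $\xi_T$ is at most $1/4$, then $\|\nabla\mathcal R(w)\|\ge1/28$.*

*Proof.* All quantities are evaluated at the maximizer $\eta$ for $w$. Write $F_j=\partial F/\partial\xi_j$. We first show that

$$|F_j|\le b_0/4,\qquad\text{and}\qquad F_j\le-t'(\xi_j)\ \text{ whenever }\xi_{j-1}\ge1 .\tag{C.1}$$

For $m=0$ this follows from

$$F_j=-g(\xi_{j-1})t'(\xi_j)-(t(\xi_{j+1})+16)g'(\xi_j),$$

where $t(\xi_{T+1})$ is read as $0$.

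Let $m\ge1$. Given its coordinate $q$, a block of $\eta''$ has least norm when its entries are $s_lq$. Its penalty is then $q^2/(32m)$. Truncating all $q$'s to $[-8,8]$ increases no $U_j$, and it lowers the penalty if it changes anything. So $|q_{j,n}|\le8$, and the box constraints on $\eta''$ are inactive.

For link $j$ define the forces

$$p_0=\vartheta'(g(\xi_{j-1})-q_{j,0}),\qquad p_{m+1}=\vartheta'(q_{j,m}+t(\xi_j)),$$

$$p_n=m\vartheta'(q_{j,n-1}-q_{j,n})\qquad(1\le n\le m).$$

Then $|p_0|\le16$ and $|p_{m+1}|\le10$. Stationarity gives $p_n-p_{n+1}=q_{j,n}/(16m)$ for $0\le n\le m$. So $|p_n-p_{m+1}|\le1$ for all $n$. Add the $m+2$ arguments of $\vartheta'$ and use $|x-\vartheta'(x)|\le\epsilon_0$:

$$g(\xi_{j-1})+t(\xi_j)\le p_0+\frac1m\sum_{n=1}^mp_n+p_{m+1}+1\le3p_{m+1}+3 .$$

If $\xi_{j-1}\ge1$, the left side is at least $6$, so $p_{m+1}\ge1$. Finally,

$$F_j=-p_{m+1}t'(\xi_j)-(p_0^++16)g'(\xi_j),$$

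where $p_0^+$ is the first force of link $j+1$, or $0$ if $j=T$. This proves (C.1).

For an entry $l$ in the block of $\xi_j$, we have $|\pi(w)_l|+|F_j|/k<3b_0$. The optimality condition and Danskin's theorem therefore give

$$\eta_l=\pi(w)_l+s_lF_j/k,\qquad(\nabla\mathcal R)_l=s_lF_j\,t'(w_l/b_0)+\tfrac12\mathrm{Hub}'(w_l).$$

Let $Z_l=(1-\frac1{2k})s_lF_j+\frac12\eta_l$. If $|w_l|\le b_0$, then $Z_l=(\nabla\mathcal R)_l$. Otherwise $|(\nabla\mathcal R)_l|\ge b_0/4$ and $|Z_l|\le7b_0/4$. Hence, for every $j$,

$$7\|\nabla\mathcal R(w)\|\ge\|Z\|\ge\Big|\big(1-\tfrac1{2k}\big)F_j+\tfrac12\xi_j\Big| .\tag{C.2}$$

The hypothesis gives $\xi_T\le\frac14+\frac{b_0}{4k}<1$. Take the first $j\ge1$ with $\xi_j<1$. By (C.1), the expression inside the absolute value in (C.2) is at most $-\frac34+\frac12$ if $\xi_j\ge-1$, and at most $-\frac12$ otherwise. ∎

### C.3 ONE COORDINATE PER ROUND

Let $T=\lceil(P+1)/(m+1)\rceil$, so that $\xi_T$ has position greater than $P$. Consider a simulated run in which round $n$ is answered with all signs at positions after $n$ replaced by zero. Its queries in round $n$ are independent of the signs at positions $n$ and later. Its output is independent of the signs of $\xi_T$.

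The entries of every queried $\eta$, and of $\pi(w_{\rm out})$, are bounded by $3b_0$. By Hoeffding's inequality, a block average against independent signs reaches $\epsilon_0/2$ in absolute value with probability at most

$$2\exp\big(-d\epsilon_0^2/(72b_0^2)\big).$$

Take $d$ large. By a union bound, both of the following hold with probability at least $1/2$:

- for every $n$, all queries of round $n$ have coordinates smaller than $\epsilon_0/2$ in absolute value from position $n$ on;
- the output satisfies the hypothesis of Lemma 5.

On this event, the chain property and induction on $n$ show that the simulated run equals the real run. Averaging over the signs gives a fixed choice of signs for which

$$\mathbb E\|\nabla\mathcal R(w_{\rm out})\|^2\ge\frac1{2\cdot28^2}.$$

### C.4 SCALING

Let $\kappa_0=16C_1k_0$, and choose

$$(m,k)=\begin{cases}\big(\lfloor\sqrt{\chi/\kappa_0}\rfloor,\ k_0\big),&\chi\ge\kappa_0,\\[2pt]\big(0,\ k_0\kappa_0/\chi\big),&\chi<\kappa_0.\end{cases}$$

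Replace $\mathcal A$ by $\alpha\mathcal A(w/\ell_w,\eta/\ell_\eta)$ and $\mathcal X$ by $\ell_\eta\mathcal X$, where

$$\alpha=\frac\Delta{200T},\qquad\frac\alpha{\ell_w^2}=\frac L{C_1k},\qquad\frac\alpha{\ell_\eta^2}=\frac\delta{C_1k_0}.$$

The scaled instance has the required properties.

- Its initial gap is at most $\Delta$, and its top module is $\delta$-smooth.
- Its joint smoothness is at most $\max\{L,\delta k/k_0\}=L$. In the second case this uses $\delta k/k_0=\kappa_0z\le L$.
- Its concavity modulus is at least $\delta/(\kappa_0m^2)\ge z$ in the first case, and at least $\kappa_0z/(2C_1)\ge z$ in the second.
- Its diameter satisfies $D^2\le CT(m+1)^2\ell_\eta^2$, so $zD^2\le C\Delta(1+1/\chi)$.

Since $P\ge\max\{1,m\}$, we have $T\le4P/(m+1)$. Squared gradients of $\mathcal R$ are multiplied by $\alpha^2/\ell_w^2=\alpha L/(C_1k)$. Therefore

$$\mathbb E\|\nabla\mathcal R(w_{\rm out})\|^2\ge c\,\frac{m+1}k\cdot\frac{L\Delta}P\ge c\,\phi(\chi)\frac{L\Delta}P .$$

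### C.5 THE CHANNEL TERM

For $\nu>0$, take scalar variables with $|\eta|\le\nu/z$, and let

$$F^\pm(\eta)=\pm\nu\eta,\qquad r(w,\eta)=\frac L2w\eta-\frac z2\eta^2 .$$

Both losses are $L$-smooth and $z$-strongly concave. They satisfy $\mathcal R^\pm\ge0$, $\mathcal R^\pm(0)=\nu^2/(2z)\le\Delta$ and $zD^2\le8\Delta$.

A channel that always returns the costate $0$ has error $\nu$ on both instances, so the output has the same law on both. If $w\ge0$, the maximizer for $F^+$ is $\nu/z$, and $|\nabla\mathcal R^+(w)|=\kappa\nu/2$. If $w\le0$, then likewise $|\nabla\mathcal R^-(w)|=\kappa\nu/2$. On one of the two instances, therefore,

$$\mathbb E|\nabla\mathcal R(w_{\rm out})|^2\ge\kappa^2\nu^2/8 .$$

This completes the proof of Theorem 3. ∎
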